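\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\im}{\mathbf{i}}
\allowdisplaybreaks

\begin{document}
\title{Frequency of Frequencies Extrapolation\\ and the Moment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks for which populations a small sample determines the frequency of frequencies (FoF) vector, with an error bound that is valid without any modeling assumption. In the worst case, the sampling ratio must be much larger than the reciprocal of the logarithm of the population size. We show that for an individual population the answer is governed by the classical moment problem. Let the population follow a cluster structure with a fixed cluster size distribution $\pi$ and an expected number of clusters $\gamma\to\infty$, and let each individual be sampled independently with probability $q\le1/2$. The FoF vector can be certified along every sampling ratio $q=\gamma^{-o(1)}$ if and only if the size-biased version of $\pi$ is determined by its moments. When $\pi$ is, up to bounded factors, decreasing and concave on the log-log scale, with at most exponential decay, there are exactly two regimes. The necessary and sufficient condition is $q=\gamma^{-o(1)}$ if $\sum_i i^{-3/2}\ln(1/\pi_i)$ diverges, and $q\ln\gamma\to\infty$ if it converges. The attainable accuracy is described by one explicit index, the square of a Carleman sum of Good--Turing estimates. The upper bound in terms of this index requires no shape condition, and under the condition above it is sharp up to constant factors in the index and a remainder of order $\sqrt\gamma\ln\gamma$. We evaluate the index for the generalized negative binomial process and for power-law, lognormal, and stretched exponential FoF distributions.
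\end{abstract}

\section{Introduction}

The way the individuals of a finite population are divided into classes often has to be inferred from a small part of that population. A statistical agency holding a sample of records needs to know how many records are unique in the population. A sequencing laboratory needs to know, after a shallow run, how many sequences a deep run would detect once, twice, or ten times. Both questions concern the frequency of frequencies (FoF) vector, which records the number of classes of each size (Good, 1953).

Zhou, Favaro and Walker (2017) model this vector by a cluster structure, in which its elements are independent Poisson random variables. They use a three-parameter cluster structure, the generalized negative binomial process, to extrapolate from samples as small as $1/32$ of the population. It is natural to ask how much of such an extrapolation is supported by the sample and how much is supplied by the model. Minimax theory gives a discouraging reply. Over all populations of $n$ individuals, consistent extrapolation requires a sampling ratio much larger than $1/\ln n$, and even at a fixed ratio the normalized error decays only like $1/\ln n$ (Wu and Yang, 2018; Jana, Polyanskiy and Wu, 2020). These statements concern least favorable populations that change with $n$. They do not say whether a logarithmic series, a lognormal, or a power law is among the difficult cases.

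To address this question, we require a confidence set to be valid for every finite population, and study its size when the population happens to follow a given cluster structure. We keep the cluster size distribution fixed, let the expected number of clusters $\gamma$ grow, and sample individuals independently with probability $q\le1/2$. We find that every ratio $q=\gamma^{-o(1)}$ suffices exactly when the size-biased cluster size distribution is determined by its moments. For such populations the sample itself certifies an extrapolation by a factor such as $\exp(\sqrt{\ln\gamma})$, far beyond the logarithmic limit. For FoF distributions that are decreasing and concave on the log-log scale, and that decay at most exponentially, we prove a dichotomy. Either all these ratios suffice, or the population needs $q\ln\gamma\to\infty$, just as in the worst case. Among the tails $\exp(-i^b)$, the transition occurs at $b=1/2$. The dichotomy follows from upper and lower bounds in terms of an explicit index of the expected FoF vector of the sample.

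The paper is organized as follows. Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} introduces the confidence set and the index, states the main theorems, and discusses earlier work. Section \ref{sec:gnbp} applies the theory to the generalized negative binomial process, and Section \ref{sec:ill} to other common FoF distributions. Section \ref{sec:con} concludes. All proofs are in the appendices.

\subsection{Notation and preliminaries}\label{sec:pre}

\textbf{Frequency of frequencies and sampling.}
Let $m_i$ be the number of clusters of size $i$ in a finite population, and write $\M=(m_i)_{i\ge1}$, $K=\sum_im_i$, and $n=\sum_i im_i$. Each individual enters the sample independently with a known probability $q\in(0,1/2]$. Given its size, the sample is thus drawn without replacement. Let $Y_j$ be the number of clusters with exactly $j$ sampled members, and put $Y=(Y_j)_{j\ge1}$ and $Y_+=\sum_{j\ge1}Y_j$. The data are $(Y,n)$. For a nonnegative summable sequence $\mu$ we write
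\[
y_j(\mu)=\sum_{i\ge j}\mu_i\,\Bin(j;i,q),\qquad y_+(\mu)=\sum_{j\ge1}y_j(\mu),
\]
where $\Bin(j;i,q)=\binom ijq^j(1-q)^{i-j}$. Then $\E[Y_j\mid\M]=y_j(\M)$.

\medskip\noindent\textbf{Cluster structures.}
In the \emph{Poisson FoF model} with mean $\lambda$, the $m_i\sim\mathrm{Poisson}(\lambda_i)$ are independent. We write $\lambda=\gamma\pi$, where $\gamma=\E[K]$ and $\pi$ is the cluster size distribution, and we put $\bar\pi(x)=\sum_{i>x}\pi_i$. By Corollary 4 of Zhou et al.\ (2017), the cluster structure generated by a completely random measure with mass $\gamma_0$ and L\'evy measure $\rho$ is of this form, with
\[
\gamma\pi_i=\frac{\gamma_0}{i!}\int_0^\infty r^ie^{-r}\rho(dr).
\]
In particular $\pi_i>0$ for all $i$. In asymptotic statements $\pi$ is fixed, $\gamma\to\infty$, and $q$ may depend on $\gamma$. If $\pi$ has a finite mean, then $n/\gamma$ converges to that mean in probability.

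\medskip\noindent\textbf{The moment problem.}
We call $\pi$ \emph{determinate} if all its moments are finite and it is the only nonnegative sequence $\mu$ on $\{1,2,\ldots\}$ with $\sum_ii^k\mu_i=\sum_ii^k\pi_i$ for all $k\ge1$. Equivalently, the size-biased distribution, proportional to $i\pi_i$, is determined by its moments among distributions on the positive integers. Two classical criteria will help to interpret our results (Akhiezer, 1965). A random variable $X\ge0$ has a moment-determinate law if Carleman's sum $\sum_k(\E[X^k])^{-1/(2k)}$ diverges. A density $f$ on the half-line with finite moments is indeterminate if Krein's integral $\int_0^\infty x^{-1/2}(1+x)^{-1}\ln\{1/f(x)\}dx$ converges. See Pedersen (1998) for a discrete version.

We write $(i)_k=i(i-1)\cdots(i-k+1)$ and $\ln_+x=\max(\ln x,0)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\pi$ and may change from line to line, and $\asymp$ denotes equality up to such constants.

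\section{Model-free extrapolation of frequency of frequencies}\label{sec:main}

\subsection{Certified extrapolation}

An estimator can be accurate at one population simply by guessing it, so accuracy at a given population is meaningful only together with a guarantee elsewhere. Fix $\alpha\in(0,1/2)$. We call a set $\CS=\CS(Y,n)$ of nonnegative summable sequences an \emph{honest confidence set} if
\[
P(\M\in\CS\mid\M)\ge1-\alpha\qquad\text{for every finite population }\M .
\]
The probability here refers only to the sampling. Let $\diam(\CS)$ be the diameter of $\CS$ in the $\ell_1$ norm. We say that $\pi$ is \emph{certifiable} along the sampling ratios $q=q_\gamma$ if there are honest confidence sets for which $\diam(\CS)/\gamma\to0$ in probability under the Poisson FoF model $\gamma\pi$. In our impossibility results, $\CS$ may even be designed with knowledge of $\gamma$ and $\pi$.

The FoF vectors displayed by Zhou et al.\ (2017) resemble either straight lines or decreasing concave curves on the log-log scale. This suggests the following class. We call $\pi$ \emph{regular} if
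\begin{equation}\label{eq:reg}
\pi_i\asymp e^{-Q(i)},\quad\text{where $Q$ is nondecreasing on $[1,\infty)$, $Q(e^t)$ is convex in $t$, and $Q(x)=O(x)$.}
\end{equation}
Power laws, lognormal and stretched exponential tails, and truncated negative binomial distributions are all regular.

\subsection{Structure of the procedure}

We retain every sequence whose expected sample FoF vector is close to the observed one:
\begin{equation}\label{eq:set}
\CS_*=\Big\{\mu:\ \big(\sqrt{Y_+}-\sqrt{y_+(\mu)}\big)^2+\sum_{j\ge1}j^{-2}\big(\sqrt{Y_j}-\sqrt{y_j(\mu)}\big)^2\le3/\alpha\Big\},
\end{equation}
where $\mu$ ranges over the nonnegative summable sequences. This set is convex, and it uses neither $n$, $\gamma$, nor $\pi$.

To describe its size, let $\lambda$ be either a fixed FoF vector or the mean of a Poisson FoF model, and abbreviate $y_j=y_j(\lambda)$. The number of sample frequencies that are measured with high relative precision is
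\begin{equation}\label{eq:d}
d=\max\{k\ge0:\ y_j\ge e^k\text{ for all }1\le j\le k\}.
\end{equation}
The mean size in the population of a cluster that is seen $j$ times is
\begin{equation}\label{eq:s}
s_j=\frac1{y_j}\sum_ii\lambda_i\,\Bin(j;i,q)=j+\frac{1-q}{q}\,\frac{(j+1)y_{j+1}}{y_j}.
\end{equation}
This is the Good--Turing estimate, with expected frequencies in place of observed ones. We define the \emph{resolution index} by
\begin{equation}\label{eq:I}
I=\Bigg(\sum_{j=1}^{d}\frac1{\sqrt{s_j}}\Bigg)^2 .
\end{equation}
Since $s_j-j$ is a ratio of consecutive factorial moments, \eqref{eq:I} is the square of a truncated Carleman sum. In a cluster structure, $(j+1)y_{j+1}/y_j$ is also the weight that the prediction rule of the sample gives to a cluster of size $j$ (Zhou et al., 2017, Corollary 5). Note that $s_j\ge j$, and hence $I\le4d$.

\subsection{Properties of the procedure}

The main message is that the sample resolves the first $I$ or so elements of the population FoF vector. The positive half of this statement needs no assumption on the shape of the population.

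\begin{thm}[Certified Accuracy]\label{thm:upper}
The set $\CS_*$ is honest. There is an absolute constant $c>0$, and for each $\delta>0$ a constant $I_0=I_0(\alpha,\delta)$, with the following property. Let $q\le1/2$, let the population either have the fixed FoF vector $\lambda$ or follow the Poisson FoF model $\lambda$, and put $\gamma=\sum_i\lambda_i$. If $I\ge I_0$, then with probability at least $1-\delta$ every $\mu\in\CS_*$ satisfies
\begin{align}
\Big|\sum_i\mu_i-\gamma\Big|+\sum_{i\le cI}|\mu_i-\lambda_i|&\le\gamma e^{-cI},\label{eq:head}\\
\|\mu-\lambda\|_1&\le2\gamma e^{-cI}+2\sum_{i>cI}\lambda_i.\label{eq:all}
\end{align}
\end{thm}

If $\lambda=\gamma\pi$ with $\pi$ regular, the exponential term in \eqref{eq:all} can be absorbed into the tail sum by changing the constants. Thus, when $I\to\infty$, we have $\diam(\CS_*)\le C\gamma\bar\pi(cI)$ with probability tending to one. The next theorem gives lower bounds of the same form for every honest procedure.

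\begin{thm}[Limit of Resolution]\label{thm:lower}
Let $\pi$ be regular. There are constants $c,C>0$ such that, for any sampling ratios $q\le1/2$ and any honest confidence sets $\CS$, each of the following inequalities holds with probability at least $1-2\alpha-o(1)$ under the Poisson FoF model $\gamma\pi$:
\begin{align}
\diam(\CS)&\ge c\gamma\,\bar\pi\big(C(1+I)\big)-\sqrt\gamma\ln\gamma,\label{eq:low1}\\
\sup_{\mu,\mu'\in\CS}|\mu_1-\mu_1'|&\ge c\gamma e^{-CI}-\sqrt\gamma\ln\gamma,\label{eq:low2}\\
\sup_{\mu,\mu'\in\CS}\Big|\sum_i\mu_i-\sum_i\mu'_i\Big|&\ge c\gamma e^{-CI}-\sqrt\gamma\ln\gamma.\label{eq:low3}
\end{align}
Consequently, a regular $\pi$ is certifiable if and only if $I\to\infty$.
\end{thm}

The last two inequalities concern the number of population uniques and the number of clusters. Each bound is obtained from a Poisson FoF model $\lambda'$, with $\gamma\pi/2\le\lambda'\le3\gamma\pi/2$, that the data cannot distinguish from $\gamma\pi$ even though $n$ is known exactly.

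We next characterize, without a shape condition, the populations for which the smallest conceivable sampling ratios suffice.

\begin{thm}[Moment Determinacy]\label{thm:det}
Let $\pi_i>0$ for all $i$, as in every cluster structure, and consider sampling ratios $q\le1/2$.
\begin{enumerate}
\item[(a)] If $\pi$ is certifiable along $q$, then $\ln(1/q)=o(\ln\gamma)$.
\item[(b)] The distribution $\pi$ is certifiable along every $q$ with $\ln(1/q)=o(\ln\gamma)$ if and only if it is determinate. In that case $\CS_*$ certifies it.
\end{enumerate}
\end{thm}

Theorem \ref{thm:det} leaves room for thresholds between $\gamma^{-o(1)}$ and $1/\ln\gamma$. Regular distributions have no such intermediate thresholds.

\begin{thm}[Dichotomy]\label{thm:dich}
Let $\pi$ be regular, let $q\le1/2$, and put $\mathcal K(\pi)=\sum_{i\ge1}i^{-3/2}\ln(1/\pi_i)$.
\begin{enumerate}
\item[(a)] If $\mathcal K(\pi)=\infty$, then $\pi$ is certifiable if and only if $\ln(1/q)=o(\ln\gamma)$.
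\item[(b)] If $\mathcal K(\pi)<\infty$, then $1+I\asymp1+q\ln\gamma$ for large $\gamma$, and $\pi$ is certifiable if and only if $q\ln\gamma\to\infty$.
\end{enumerate}
\end{thm}

The mechanism behind Theorems \ref{thm:upper} and \ref{thm:lower} is as follows. Up to known factors, the $y_j$ are the factorial moments of $(1-q)^i\lambda_i$, the expected FoF vector of the clusters that the sample misses. The sample therefore poses a moment problem with $d$ accurately known moments. A Laguerre transform turns the difference between two solutions into a function that is nearly flat at the origin, with derivatives controlled by the $s_j$. Such a function must stay small on an interval of length proportional to $I$, and this interval determines a proportional number of Laguerre coefficients. Conversely, an interval a constant factor longer has room for a smooth bump, whose Laguerre coefficients are invisible in the sample.

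\subsection{Related work}

Nonparametric extrapolation goes back to Good and Toulmin (1956). Harris (1959) recognized that sample frequencies estimate moments, and used the truncated moment problem to bound the number of new classes. Daley and Smith (2016) develop this approach for large experiments. Searching over all populations that fit the sample, as in \eqref{eq:set}, is the idea of Efron and Thisted (1976) and Valiant and Valiant (2011), and it underlies the minimum distance estimator of Jana et al.\ (2020). We claim no novelty for the form of $\CS_*$. Our contribution is to determine its size at individual populations and to show when nothing smaller is possible.

Worst-case logarithmic limits were established by Valiant and Valiant (2011) for support size and entropy, by Orlitsky, Suresh and Wu (2016) for unseen species, by Wu and Yang (2018) for the number of classes in a finite population, and by Camerlenghi et al.\ (2021) for disclosure risk. Polyanskiy and Wu (2019) and Eriksson (2026) sharpen the rates. The closest paper to ours is Jana et al.\ (2020), who treat the entire FoF vector under the same sampling scheme. They prove that its minimax $\ell_1$ risk is $O(n/(q\ln n))$, and of exact order $n/\ln n$ for fixed $q$. Their lower bound uses Laguerre polynomials through a generating function of the form \eqref{eq:gf}, and ours builds on this device. The new requirement here is that the perturbation must lie below a prescribed FoF vector at every cluster size. Matching moments to make samples indistinguishable, as in Theorem \ref{thm:det}, is due to Raskhodnikova et al.\ (2009).

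Longer extrapolations are known to be possible under additional assumptions. Favaro and Naulet (2023) and Eriksson (2026) obtain them for unseen species by assuming regular variation. Theorem \ref{thm:dich}(b) complements these results: in our setting, a power law that holds but is not assumed does not move the threshold. Daley and Smith (2013) and Deng et al.\ (2016) report accurate long-range predictions from rational approximations. Theorems \ref{thm:det} and \ref{thm:dich} indicate for which populations a long-range prediction of the FoF vector can carry a model-free guarantee.

Two of our tools come from the theory of quasianalytic functions. They are the inequality of Bang (1953), for which see also Nazarov, Sodin and Volberg (2004), and the construction of bump functions by repeated convolution (H\"ormander, 1990, Section 1.3).

\section{Generalized negative binomial process}\label{sec:gnbp}

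The generalized negative binomial process (gNBP) of Zhou et al.\ (2017), with mass $\gamma_0$, discount $a<1$, and probability parameter $p\in(0,1)$, is the Poisson FoF model with
\[
\lambda_i=\frac{\gamma_0\,\Gamma(i-a)\,p^{i-a}}{\Gamma(1-a)\,i!}.
\]
For $0<a<1$ we also allow $p=1$, which corresponds to a stable L\'evy measure. We keep $a$ and $p$ fixed and let $\gamma_0$, which is proportional to $\gamma$, tend to infinity. This differs from the asymptotics of Zhou et al.\ (2017), who fix $\gamma_0$ and condition on a large $n$. We have $\pi_i\asymp i^{-1-a}p^i$, so $\pi$ is regular, and \eqref{eq:s} becomes
\[
s_j=j+(j-a)\frac{p(1-q)}{1-p+pq}.
\]
A cluster seen $j$ times thus has a mean size of order $j$ if $p<1$, and of order $j/q$ if $p=1$. This difference separates the two regimes.

\begin{cor}[Generalized Negative Binomial Process]\label{cor:gnbp}
Let the population follow the gNBP with fixed $a$ and $p$, and let $q\le1/2$.
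\begin{enumerate}
\item[(a)] If $p<1$, then $1+I\asymp1+\ln\gamma/\ln(1/q)$, and the FoF distribution is certifiable if and only if $\ln(1/q)=o(\ln\gamma)$. In that case $\diam(\CS_*)\le\gamma^{1-c/\ln(1/q)}$ with probability tending to one.
\item[(b)] If $p=1$ and $0<a<1$, then the FoF distribution is certifiable if and only if $q\ln\gamma\to\infty$. In that case $\diam(\CS_*)\le C\gamma(q\ln\gamma)^{-a}$ with probability tending to one, while every honest set has diameter at least $c\gamma(q\ln\gamma)^{-a}$ with probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{cor}

At a fixed sampling ratio, part (a) gives a normalized error that is polynomially small in the population size, compared with the minimax rate $1/\ln n$. This includes Fisher's logarithmic series, $a=0$. The confidence set attains this accuracy without being told that the population follows a gNBP.

\section{Illustrations}\label{sec:ill}

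Table \ref{tab:rates} evaluates the index for several standard shapes, and Appendix \ref{app:rates} gives the calculations. Each entry in the last column is attained by $\CS_*$ with probability tending to one. With other constants, it is also a lower bound for every honest set with probability at least $1-2\alpha-o(1)$.

\begin{table}[ht]
\centering\small
\caption{Resolution and certified error when $q\to0$ and $I\to\infty$. Here $g=\ln\gamma/\ln(1/q)$. The two rows marked $\dagger$ assume $q\le(\ln\gamma)^{-2}$.}\label{tab:rates}
\medskip
\begin{tabular}{llll}
Shape & Order of $\pi_i$ & Order of $I$ & $\diam/\gamma$\\[1mm]\hline\hline\\[-3mm]
gNBP, $p<1$ & $i^{-1-a}p^i$ & $g$ & $\exp\{-\Theta(g)\}$\\[1mm]
Stretched, $1/2<b<1$ $\dagger$ & $\exp(-i^b)$ & $g^{2-1/b}$ & $\exp\{-\Theta(g^{2b-1})\}$\\[1mm]
Stretched, $b=1/2$ $\dagger$ & $\exp(-\sqrt i)$ & $\ln^2g$ & $g^{-\Theta(1)}$\\[1mm]\hline\\[-3mm]
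Stretched, $0<b<1/2$ & $\exp(-i^b)$ & $q\ln\gamma$ & $\exp\{-\Theta((q\ln\gamma)^b)\}$\\[1mm]
Lognormal & $i^{-1}\exp\{-\ln^2i/(2\tau^2)\}$ & $q\ln\gamma$ & $\exp\{-\Theta(\ln^2(q\ln\gamma))\}$\\[1mm]
Power law, $a>0$ & $i^{-1-a}$ & $q\ln\gamma$ & $\Theta((q\ln\gamma)^{-a})$
\end{tabular}
\end{table}

The first three rows fall under Theorem \ref{thm:dich}(a), and the last three under Theorem \ref{thm:dich}(b). A curved log-log plot is therefore not enough to escape the logarithmic limit, and neither is the finiteness of all moments. The lognormal has both properties, yet its threshold is that of a power law. At the ratio $q=(\ln\gamma)^{-2}$, the FoF distribution $\pi_i\propto\exp(-i^b)$ with $0<b\le1$ is certifiable exactly when $b\ge1/2$.

\section{Conclusions}\label{sec:con}

Whether a small sample can certify the FoF vector of a cluster structure is decided by the moment problem for its cluster sizes. Determinacy is necessary and sufficient for all sampling ratios $\gamma^{-o(1)}$ to work. For regular distributions, the index \eqref{eq:I} gives the attainable accuracy, and Krein's sum divides them into two classes with very different thresholds.

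We have made no attempt to optimize constants, so the bounds describe orders of magnitude and are not intended for numerical use. The constants in the lower bounds depend on $\pi$. The alternatives used there are Poisson FoF models that need not arise from a completely random measure. It would be interesting to know how much smaller a confidence set can be when coverage is required only under such measures.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
N. I. Akhiezer (1965). \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver \& Boyd.

T. Bang (1953). The theory of metric spaces applied to infinitely differentiable functions. \emph{Math. Scand.} 1, 137--152.

F. Camerlenghi, S. Favaro, Z. Naulet and F. Panero (2021). Optimal disclosure risk assessment. \emph{Ann. Statist.} 49, 723--744.

T. Daley and A. D. Smith (2013). Predicting the molecular complexity of sequencing libraries. \emph{Nature Methods} 10, 325--327.

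T. Daley and A. D. Smith (2016). Better lower bounds for missing species: improved non-parametric moment-based estimation for large experiments. arXiv:1605.03294.

C. Deng, T. Daley, P. Calabrese, J. Ren and A. D. Smith (2016). Estimating the number of species to attain sufficient representation in a random sample. arXiv:1607.02804.

B. Efron and R. Thisted (1976). Estimating the number of unseen species: How many words did Shakespeare know? \emph{Biometrika} 63, 435--447.

E. Eriksson (2026). The unseen species problem revisited. arXiv:2602.08769.

S. Favaro and Z. Naulet (2023). Near-optimal estimation of the unseen under regularly varying tail populations. \emph{Bernoulli} 29(4). arXiv:2104.03251.

I. J. Good (1953). The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40, 237--264.

I. J. Good and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.

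B. Harris (1959). Determining bounds on integrals with applications to cataloging problems. \emph{Ann. Math. Statist.} 30, 521--548.

L. H\"ormander (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

S. Jana, Y. Polyanskiy and Y. Wu (2020). Extrapolating the profile of a finite population. \emph{Conference on Learning Theory}. arXiv:2005.10561.

M. G. Low (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

F. Nazarov, M. Sodin and A. Volberg (2004). Lower bounds for quasianalytic functions, I. How to control smooth functions. \emph{Math. Scand.} 95, 59--79.

A. Orlitsky, A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.

H. L. Pedersen (1998). On Krein's theorem for indeterminacy of the classical moment problem. \emph{J. Approx. Theory} 95, 90--100.

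Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.} 39, 813--842.

G. Szeg\H{o} (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

G. Valiant and P. Valiant (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{ACM Symposium on Theory of Computing}, 685--694.

Y. Wu and P. Yang (2018). Sample complexity of the distinct elements problem. \emph{Math. Stat. Learn.} 1, 37--72.

M. Zhou, S. Favaro and S. G. Walker (2017). Frequency of frequencies distributions and size-dependent exchangeable random partitions. \emph{J. Amer. Statist. Assoc.} 112, 1623--1635. arXiv:1608.00264.
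\par}

\appendix
\numberwithin{equation}{section}

\section{Laguerre functions and Bang's inequality}

Let $L_i(u)=\sum_k(i)_k(-u)^k/(k!)^2$ and $\ell_i(u)=e^{-u/2}L_i(u)$. We use the following standard facts (Szeg\H{o}, 1975, Chapter V). The functions $\ell_0,\ell_1,\ldots$ form an orthonormal basis of $L^2(0,\infty)$, and
\begin{equation}\label{eq:gf}
\sum_{i\ge0}\ell_i(u)z^i=\frac1{1-z}\exp\Big\{-\frac{u(1+z)}{2(1-z)}\Big\},\qquad|z|<1.
\end{equation}
Writing $\partial=d/du$, the polynomials $L^{(r)}_{i-r}(u)=u^{-r}e^u\partial^{i-r}(u^ie^{-u})/(i-r)!$, $i\ge r$, are orthogonal for the weight $u^re^{-u}$, with squared norms $(i)_r$. For $r=0$ they are the $L_i$.

\begin{lem}\label{lem:lag}
(a) For $u\ge0$ we have $|\ell_i(u)|\le e^{4i-u/4}$.

(b) The function $v\mapsto\ell_i(v^2)$ is the characteristic function of a symmetric random variable $Z_i$ with $\E[Z_i^{2k}]\le\{4(i+k)\}^k$. Moreover, $\E[Z_i^{2k}]=\sum_{l=0}^kc_{kl}(i)_l$, where the $c_{kl}\ge0$ do not depend on $i$.

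(c) Let $h$ have compact support in $(0,\infty)$ and $r$ weak derivatives in $L^2$, and put $\xi_i=\int h\ell_i$. Then
\[
\sum_i\xi_i^2\,(i)_r\le\int_0^\infty u^r\big\{(\partial+\tfrac12)^rh\big\}^2du .
\]
\end{lem}

\begin{proof}
(a) We have $|L_i(u)|\le\sum_k(iu)^k/(k!)^2\le e^{2\sqrt{iu}}\le e^{4i+u/4}$.

(b) Let $X$ be standard normal, let $H_i$ be its orthonormal Hermite polynomials, and let $\im=\sqrt{-1}$. Comparing the coefficients of $s^it^i$ in
\[
\E\big[e^{\im vX}e^{sX-s^2/2}e^{tX-t^2/2}\big]=\exp\{-v^2/2+\im v(s+t)+st\}
\]
gives the classical identity $\E[e^{\im vX}H_i(X)^2]=\ell_i(v^2)$. Thus $Z_i$ has density $H_i^2$ with respect to the normal law. Since $xH_m=\sqrt{m+1}H_{m+1}+\sqrt mH_{m-1}$, multiplication by $x$ has norm at most $2\sqrt{m+1}$ on the polynomials of degree at most $m$. Applying this $k$ times gives the moment bound. The last assertion follows by multiplying the series of $e^{-v^2/2}$ and $L_i(v^2)$ in powers of $-v^2$.

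(c) Put $\tilde h=e^{u/2}h$. Integrating by parts $r$ times gives, for $i\ge r$,
\[
\xi_i=\frac1{i!}\int\tilde h\,\partial^i(u^ie^{-u})\,du=\frac{(-1)^r}{(i)_r}\int\tilde h^{(r)}L_{i-r}^{(r)}\,u^re^{-u}du .
\]
Apply Bessel's inequality, noting that $\tilde h^{(r)}=e^{u/2}(\partial+\frac12)^rh$.
\end{proof}

The next lemma is a form of the inequality of Bang (1953). We include its short proof.

\begin{lem}\label{lem:bang}
Let $0<\beta_1\le\cdots\le\beta_N$ and $M_r=M_0\beta_1\cdots\beta_r$. Suppose that $f\in C^N[0,\infty)$ satisfies $\sup|f^{(r)}|\le M_r$ and $|f^{(r)}(0)|\le e^{r-N}M_r$ for $0\le r\le N$. Then, for integers $0\le J<N$,
\[
|f(v)|\le e^{-J}M_0\qquad\text{whenever}\qquad0\le v\le\sum_{r=J+1}^N\frac1{e\beta_r}.
\]
\end{lem}

\begin{proof}
Say that $v$ has level $k$ if $|f^{(r)}(v)|\le e^{r-k}M_r$ for all $r\le k$. The origin has level $N$. Suppose that $v$ has level $k\ge1$ and that $0\le t\le1/(e\beta_k)$. For $r<k$, Taylor's formula, with the remainder bounded by $\sup|f^{(k)}|$, gives
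\[
|f^{(r)}(v+t)|\le\sum_{l=0}^{k-r}e^{r+l-k}M_{r+l}\frac{t^l}{l!}\le e^{r-k}M_r\exp(e\beta_kt)\le e^{r-k+1}M_r .
\]
Hence $v+t$ has level $k-1$. Apply this for $k=N,\ldots,J+1$.
\end{proof}

\section{The upper bound}

\begin{proof}[Proof for Theorem \ref{thm:upper}]
In both settings, each of $Y_+,Y_1,Y_2,\ldots$ has variance at most its mean. Such a variable $W\ge0$ satisfies $\E[(\sqrt W-\sqrt{\E W})^2]\le1$. The expression in \eqref{eq:set}, evaluated at $\mu=\lambda$, therefore has expectation less than $3$. Markov's inequality shows that $\CS_*$ is honest. Together with the triangle inequality, it also shows that with probability at least $1-\delta$ every $\mu\in\CS_*$ satisfies
\begin{equation}\label{eq:close}
\big|\sqrt{y_+(\mu)}-\sqrt{y_+(\lambda)}\big|\le A_0,\qquad\big|\sqrt{y_j(\mu)}-\sqrt{y_j}\big|\le A_0j\quad(j\ge1),
\end{equation}
where $A_0=\sqrt{3/\alpha}+\sqrt{3/\delta}$. The rest of the proof is deterministic. Fix such a $\mu$ and put $\gamma'=\sum_i\mu_i$. Since $d\ge I/4$, we may assume that $d$ is large in terms of $A_0$.

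\emph{Step 1: Moments of the unseen clusters.}
For $i\ge1$ put $w_i=(1-q)^i\lambda_i$ and $w_i'=(1-q)^i\mu_i$, and let $F_k=\sum_iw_i(i)_k$ and $F_k'=\sum_iw'_i(i)_k$. For $k\ge1$ we have $F_k=k!\{(1-q)/q\}^ky_k$, and likewise for $F'_k$. By \eqref{eq:d} and \eqref{eq:close}, $|\sqrt{F_k'/F_k}-1|\le A_0de^{-d/2}$ for $1\le k\le d$. Hence
\begin{equation}\label{eq:rel}
|F_k'-F_k|\le e^{-d/3}F_k,\qquad1\le k\le d.
\end{equation}
For $0\le k\le d$, let $s_k$ be the mean of the distribution proportional to $w_i(i)_k$, which agrees with \eqref{eq:s}. Passing from $k$ to $k+1$ tilts this distribution by the nondecreasing function $\max(i-k,0)$, so $s_k$ is nondecreasing. Moreover $F_{k+1}=(s_k-k)F_k$ and $F_0\le\gamma$. With $S_k=s_1\cdots s_k$, we obtain $F_k\le\gamma S_k$ and $S_k\ge k!$ for $k\le d$.

Put $\nu_i=w_i'-w_i$ and $\bar\nu_i=w_i'+w_i$ for $i\ge1$, and put $\nu_0=-\sum_{i\ge1}\nu_i$ and $\bar\nu_0=|\nu_0|$. If $i\ge2k$, then $(i+k)^k\le3^k(i)_k$. If $i<2k$, then $(i+k)^k\le(3k)^k\le9^kk!$. Since $\sum_i\bar\nu_i\le2(\gamma+\gamma')$, it follows that
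\begin{equation}\label{eq:mom}
\sum_{i\ge0}\bar\nu_i(i+k)^k\le M_0\,9^kS_k\quad(0\le k\le d),\qquad\text{where }M_0=5(\gamma+\gamma').
\end{equation}

\emph{Step 2: Propagation of smallness.}
Let $f(v)=\sum_{i\ge0}\nu_i\ell_i(v^2)$, which is smooth because $\bar\nu$ decays geometrically. Put $\beta_r=6\sqrt{s_{\lceil r/2\rceil}}$ and $M_r=M_0\beta_1\cdots\beta_r$. We claim that
\[
\sup|f^{(r)}|\le\sum_i\bar\nu_i\,\E|Z_i|^r\le M_r,\qquad r\le2d .
\]
For even $r$ this follows from Lemma \ref{lem:lag}(b) and \eqref{eq:mom}. For odd $r$ it then follows from the Cauchy--Schwarz inequality, since $M_r^2=M_{r-1}M_{r+1}$. The odd derivatives of $f$ vanish at $0$. For $k\le d$, Lemma \ref{lem:lag}(b), \eqref{eq:rel}, and $\sum_{i\ge0}\nu_i=0$ give
\[
|f^{(2k)}(0)|=\Big|\sum_{l=1}^kc_{kl}(F_l'-F_l)\Big|\le e^{-d/3}\sum_{i\ge1}w_i\,\E[Z_i^{2k}]\le e^{-d/3}M_{2k}.
\]
Lemma \ref{lem:bang} therefore applies with $N=2\lfloor d/6\rfloor$ and $J=\lfloor I/36^2\rfloor<N$. Since $s_k$ is nondecreasing and $s_k\ge k$,
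\[
\sum_{r=1}^N\frac1{\beta_r}=\frac13\sum_{k\le d/6}\frac1{\sqrt{s_k}}\ge\frac{\sqrt I}{36},\qquad
\sum_{r=1}^J\frac1{\beta_r}\le\frac{\sqrt J}2\le\frac{\sqrt I}{72}.
\]
Put $U=I/200^2$. As $72e<200$ and $J\ge U-1$, we conclude that $|f(\sqrt u)|\le M_0e^{1-U}$ for $0\le u\le U$. For all $u$ we have $|f(\sqrt u)|\le M_0$.

\emph{Step 3: Inversion.}
By orthonormality, $\nu_i=\int_0^\infty f(\sqrt u)\ell_i(u)du$. Lemma \ref{lem:lag}(a) yields
\[
|\nu_i|\le4M_0e^{4i}\big(e^{1-U}+e^{-U/4}\big)\le15M_0e^{4i-U/4}.
\]
Since $q\le1/2$, we have $|\mu_i-\lambda_i|\le2^i|\nu_i|$, and so
\[
|\nu_0|+\sum_{1\le i\le U/40}|\mu_i-\lambda_i|\le16M_0e^{-U/8}.
\]
Every cluster is either seen or unseen, so $\gamma'-\gamma=y_+(\mu)-y_+(\lambda)-\nu_0$. By \eqref{eq:close}, $|y_+(\mu)-y_+(\lambda)|\le2A_0\sqrt\gamma+A_0^2$, while $\gamma\ge y_1\ge e^d\ge e^{I/4}$. Take $c=1/(40\cdot200^2)$, so that $cI=U/40$. The left side of \eqref{eq:head} is then at most $C(\gamma+\gamma')e^{-U/8}$, where $C$ depends only on $A_0$. For large $I_0$ this gives first $\gamma'\le2\gamma$ and then \eqref{eq:head}. Finally, \eqref{eq:head} implies $\sum_{i>cI}\mu_i\le\sum_{i>cI}\lambda_i+\gamma e^{-cI}$, and \eqref{eq:all} follows.
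\end{proof}

\section{Indistinguishable populations and moment determinacy}

For a polynomial in $z$, let $\|\cdot\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative. Put $G_\theta(z)=e^{\im\theta}(1-q+qz)$, so that $\|G_\theta\|=1$ and $\|G_\theta-1\|\le2q+|\theta|$. We define the \emph{visibility} of a finitely supported sequence $\Delta=(\Delta_i)_{i\ge0}$ by
\[
V(\Delta)=\sup_{|\theta|\le\gamma^{-1/3}}\Big\|\sum_i\Delta_iG_\theta^i\Big\|
=\sup_{|\theta|\le\gamma^{-1/3}}\sum_{j\ge0}\Big|\sum_i\Delta_ie^{\im\theta i}\Bin(j;i,q)\Big|.
\]
The angle $\theta$ will account for the knowledge of $n$. The visibility is a seminorm, and it does not increase when $\Delta$ is shifted to the right. If $\sum_i\Delta_iP(i)=0$ for all polynomials $P$ of degree less than $D$, then
\begin{equation}\label{eq:vis}
V(\Delta)\le(2q+\gamma^{-1/3})^D\sum_i|\Delta_i|\binom iD .
\end{equation}
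Indeed, $G^i=\sum_{k<D}\binom ik(G-1)^k+(G-1)^D\sum_{l=0}^{i-D}\binom{i-1-l}{D-1}G^l$, and the coefficients in the last sum add up to $\binom iD$.

\begin{lem}\label{lem:ind}
Fix $\pi$ with $\pi_1>0$, and fix $C_0$. Let $\Delta$ be supported on $[0,\gamma]$ and satisfy
\[
\sum_{i\ge0}\Delta_i=0,\qquad\|\Delta\|_1\le C_0\gamma,\qquad\Delta_i\ge-\gamma\pi_i/2\ \ (i\ge1),\qquad V(\Delta)\le\gamma^{-4}.
\]
Then the laws of $(Y,n)$ under the Poisson FoF models $\lambda=\gamma\pi$ and $\lambda'=(\gamma\pi_i+\Delta_i)_{i\ge1}$ are at total variation distance $O(1/\gamma)$, uniformly in $\Delta$ and $q\le1/2$. Moreover, let $\phi(\mu)=\sum_{i\ge1}\phi_i\mu_i$ with $|\phi_i|\le1$. With probability at least $1-2\alpha-o(1)$ under $\lambda$, an honest set contains $\mu$ and $\mu'$ such that
\[
|\phi(\mu)-\phi(\mu')|\ge|\phi(\Delta)|-\sqrt\gamma\ln\gamma .
\]
\end{lem}

\begin{proof}
Add a Poisson number of empty clusters, with mean $C_0\gamma$ under $\lambda$ and $C_0\gamma+\Delta_0$ under $\lambda'$. They do not affect the data. Split the population into three independent parts: the clusters larger than $\gamma$, a $\mathrm{Poisson}(\gamma\pi_1/2)$ number of singletons, and the remainder. Only the law of the remainder differs between the two models. Let $\tilde Y$ be its sample FoF vector and $\tilde n$ its size. The number $W$ of unsampled singletons in the second part is Poisson with mean at least $\gamma\pi_1/4$, and is independent of the number of sampled ones. The data are obtained from $(\tilde Y,\tilde n+W)$ by adding an independent vector whose law is the same in both models. It thus suffices to compare the laws of this pair.

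Consider the complex measure $\E[e^{\im\theta\tilde n};\tilde Y\in\cdot\,]$. The number of clusters in the remainder is Poisson, with the same mean $\tilde\gamma$ in both models. Given that this number is $k$, the measure is the $k$-fold convolution of the corresponding measure for one cluster. The one-cluster measures have total variation norm at most one. For $|\theta|\le\gamma^{-1/3}$ they differ by at most $V(\Delta)/\tilde\gamma$, so their $k$-fold convolutions differ by at most $kV(\Delta)/\tilde\gamma$. Averaging over $k$ gives the bound $V(\Delta)$. For the other angles on the circle, $|\E[e^{\im\theta W}]|\le\exp(-c\gamma^{1/3})$. By Fourier inversion, for every integer $t$,
\[
\sum_{\tilde y}\big|P_\lambda(\tilde Y=\tilde y,\tilde n+W=t)-P_{\lambda'}(\tilde Y=\tilde y,\tilde n+W=t)\big|\le\gamma^{-4}+2\exp(-c\gamma^{1/3}).
\]
Sum this over $0\le t\le\gamma^3$. In both models $\E[\tilde n+W]=O(\gamma^2)$, so larger values of $t$ have probability $O(1/\gamma)$. This proves the first assertion.

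The second is the usual two-point argument (Low, 1997). In both models $\phi(\M)$ has variance $O(\gamma)$. By honesty, with probability at least $1-\alpha-o(1)$ under $\lambda$, the set contains a $\mu$ with $|\phi(\mu)-\phi(\lambda)|\le\frac12\sqrt\gamma\ln\gamma$. The same holds with $\lambda'$ in place of $\lambda$. The latter event depends only on the data, so it also has probability at least $1-\alpha-o(1)$ under $\lambda$. Intersect the two events.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:det}]
(a) Suppose that $q\le\gamma^{-\epsilon}$ along a subsequence, where $\epsilon>0$. Let $\Delta$ be the coefficient sequence of $\kappa\gamma z(1-z)^D$, with $D$ a large constant and $\kappa>0$ a small one, chosen in this order. By \eqref{eq:vis}, Lemma \ref{lem:ind} applies for large $\gamma$. Taking $\phi(\mu)=\mu_1$ shows that $\pi$ is not certifiable.

(b) \emph{Sufficiency.} Let $\pi$ be determinate and $q=\gamma^{-o(1)}$. It is enough to show that $\|\mu/\gamma-\pi\|_1\to0$ for any sequences $\mu=\mu^{(\gamma)}$ that satisfy \eqref{eq:close} with a fixed $A_0$. For each $k\ge1$ we have $y_k\ge\gamma\pi_kq^k\to\infty$, and therefore
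\[
\frac{\sum_i(\mu_i/\gamma)(1-q)^i(i)_k}{\sum_i\pi_i(1-q)^i(i)_k}=\frac{y_k(\mu)}{y_k}\to1 .
\]
In particular, the numerator is bounded for each $k$. From any subsequence we can extract a further one along which $q\to q_*$ and $\mu_i/\gamma\to\mu_i^*$ for every $i$. Boundedness of the higher moments allows passage to the limit. Thus $\mu_i^*(1-q_*)^i$ and $\pi_i(1-q_*)^i$ have the same moments of all positive orders. It follows that $\mu^*=\pi$. For $q_*=0$ this is the assumption, and for $q_*>0$ it holds because a distribution with an exponential tail is determinate. The bounded first moment also gives $\sum_i(\mu_i/\gamma-\pi_i)(1-q)^i\to0$. Adding $\{y_+(\mu)-y_+(\lambda)\}/\gamma\to0$, we get $\sum_i\mu_i/\gamma\to1$. Scheff\'e's lemma completes the argument.

\emph{Necessity.} Suppose that $\pi$ is not determinate. We claim that there are $i_*\ge1$ and $\epsilon>0$ with the following property. For every $D$ there is a finitely supported sequence $\xi$ on $\{1,2,\ldots\}$, with $\ell_1$ norm bounded uniformly in $D$, such that
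\[
\xi\ge-\pi/2,\qquad|\xi_{i_*}|\ge\epsilon,\qquad\sum_i\xi_ii^k=0\quad(1\le k\le D).
\]
Given $i_*$, let $\mathcal Z\subset\mathbb R^D$ be the set of moment vectors $(\sum_i\nu_ii^k)_{1\le k\le D}$ of the finitely supported sequences $\nu$ on $\{i>i_*\}$ with $|\nu|\le\pi/4$. This set is convex. It contains a neighborhood of the origin, since $\pi_i>0$ and Vandermonde matrices are invertible. In each of the two possible cases we find a sequence $\xi^0\ge-\pi/4$ whose moment vector lies in $\mathcal Z$. Subtracting the corresponding $\nu$ then proves the claim.

Suppose first that all moments are finite and that $\pi'\ne\pi$ has the same moments of positive order. Choose $i_*$ with $\pi'_{i_*}\ne\pi_{i_*}$, and let $\xi^0$ be $(\pi'-\pi)/4$ truncated at a high level. Its moment vector tends to zero as the level grows, and so eventually lies in $\mathcal Z$.

Suppose next that $k_*$ is the least order of an infinite moment. Take $i_*=1$, and let $\xi^0$ be the coefficient sequence of $\epsilon z(1-z)^{k_*}$, with $\epsilon$ small. If its moment vector were not in $\mathcal Z$, separation would give a nonzero polynomial $P$ with
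\[
\sum_i\xi_i^0P(i)\ge\frac14\sum_{i>1}\pi_i|P(i)|.
\]
If $\deg P<k_*$, the left side is zero and the right side is positive. If $\deg P\ge k_*$, the right side is infinite. Both are impossible, and the claim is proved.

Now put $\xi_0=-\sum_{i\ge1}\xi_i$, $\Delta=\gamma\xi$, and $q=\gamma^{-6/D}$, with $D\ge18$. By \eqref{eq:vis}, $V(\Delta)\le C_D\gamma^{-5}$. Let $D=D(\gamma)$ tend to infinity so slowly that $C_D\le\gamma$, $q\le1/2$, and $\xi$ is supported on $[0,\gamma]$. Then $q=\gamma^{-o(1)}$, and Lemma \ref{lem:ind} with $\phi(\mu)=\mu_{i_*}$ shows that $\pi$ is not certifiable along $q$.
\end{proof}

\section{Regular distributions}

From here on $\pi$ is regular, $\lambda=\gamma\pi$, and $\gamma\ge1$. Choose $B$ with $B^{-1}\le\pi_ie^{Q(i)}\le B$, so that $\pi_k\le B^2\pi_i$ for $k\ge i$. Let $\sigma(x)=xQ'(x+)$ be the steepness of the log-log plot. It is nonnegative, nondecreasing, and right-continuous. Since $\sigma(x)\le Q(ex)-Q(x)\le\Lambda x$ for some constant $\Lambda$, the function $Q$ is $\Lambda$-Lipschitz. Let $\chi_t=\inf\{x\ge1:\sigma(x)\ge t\}$, with $\inf\emptyset=\infty$. As in the proof for Theorem \ref{thm:upper}, the sequence $s_1,s_2,\ldots$ is nondecreasing.

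\begin{lem}\label{lem:reg}
There are an integer $k_0\ge1$ and a constant $C_1\ge1$, depending only on $\pi$, such that the following hold for all $q\le1/2$ and $j\ge1$.
\begin{enumerate}
\item[(a)] $cj\le s_j-j\le Cj/q$.
\item[(b)] $c\min(\chi_{j/2},j/q)\le s_j\le C_1\chi_{2j+k_0}$.
\item[(c)] $c\ln\gamma/\ln(1/q)-1\le d\le\ln\gamma$, and $\prod_{k=1}^d(qs_k/k)\le C^{d+1}/(\gamma q)$.
\item[(d)] For $1\le T\le x$,
\[
Q(x)-Q(T)\le(k_0+2)\ln\frac xT+2\sum_{k\ge1}\ln_+\frac{x}{\max(T,s_k/C_1)}.
\]
\item[(e)] $\bar\pi(T)\le C\sum_{k=1}^T\pi_{T+2k}$ for integers $T\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
Replacing $\pi_i$ by $e^{-Q(i)}$ changes each of $s_j$ and $s_j-j$ by a factor of at most $B^2$.

(a) After this replacement, $s_j-j$ is the mean of the law on $r\ge0$ proportional to $\binom{j+r}{r}(1-q)^re^{-Q(j+r)}$. The negative binomial law proportional to $\binom{j+r}rt^r$ has mean $(j+1)t/(1-t)$. Our law is a nonincreasing tilt of the one with $t=1-q$, and a nondecreasing tilt of the one with $t=e^{-\Lambda}/2$. Its mean therefore lies between theirs.

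(b) For $x\ge j$, the logarithmic derivative of $e^{-Q(x)}(1-q)^x(x)_j$ is at least $\{j-\sigma(x)\}/x-2q$. This is nonnegative below $x_*=\min(\chi_{j/2},j/(4q))$. The weights are thus nondecreasing on the integers in $[0,x_*]$, and their mean is at least $\lfloor x_*\rfloor/2$. Together with $s_j\ge1$, this gives the lower bound.

For the upper bound, suppose that $x=\chi_{2j+k_0}$ is finite. Put $w_i=\pi_i(1-q)^i(i)_j$ and $i_0=\lceil\max(x,2j)\rceil$. For $i\ge4i_0$ let $l=\lfloor i/4\rfloor$. Then $\pi_i\le B^24^{-2j-k_0}\pi_l$, $i\le8l$, and $(i)_j\le16^j(l)_j$. Each $l$ arises from four values of $i$, so
\[
\sum_{i\ge4i_0}iw_i\le32B^24^{-k_0}\sum_llw_l\le\frac12\sum_llw_l
\]
if $k_0$ is large enough. Hence $s_j\le8i_0\le C_1x$, because $2j\le\sigma(x)\le\Lambda x$.

(c) The bounds on $d$ follow from $y_1\le\gamma$ and $y_j\ge\gamma\pi_jq^j\ge\gamma(cq)^j$. By \eqref{eq:s} and (a), $cqs_j/j\le y_{j+1}/y_j\le C$. By the maximality of $d$, some $j\le d+1$ has $y_j<e^{d+1}$, and hence $y_{d+1}\le C^{d+1}$. Multiply the ratios for $j\le d$ and use $y_1\ge\gamma\pi_1q$.

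(d) Let $k$ be the least index with $s_k>C_1u$. By (b), $u<\chi_{2k+k_0}$. Thus $\sigma(u)\le k_0+2+2\#\{j\ge1:s_j\le C_1u\}$. Integrate this against $du/u$ over $[T,x]$.

(e) Since $\pi$ is summable, there is an $\epsilon>0$ such that $\sigma(x)\ge1+\epsilon$ for large $x$. For such $x$, a change of variables gives $\int_{2x}^\infty e^{-Q}\le2^{-\epsilon}\int_x^\infty e^{-Q}$. Therefore $\int_x^\infty e^{-Q}\le C\int_x^{2x}e^{-Q}$ for all $x\ge1$. The Lipschitz property of $Q$ allows us to replace the integrals by the stated sums.
\end{proof}

\section{The lower bound}

The main step is to construct an invisible sequence that has a substantial alternating component and decays at least as fast as $\pi$ beyond a point of order $1+I$.

\begin{lem}\label{lem:bump}
For all large $\gamma$ and all $q\le1/2$, there are an integer $T$ with $2\le T\le C(1+I)$ and a sequence $\zeta$ supported on $[0,\gamma/2]$ such that
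\begin{enumerate}
\item[(a)] $\sum_{i\ge0}\zeta_i=0$ and $V(\zeta)\le\gamma^{-5}$;
\item[(b)] $\|\zeta\|_1\le C$, $\sum_i(-1)^i\zeta_i\ge1/2$, and $\zeta_0\ge e^{-T}$;
\item[(c)] $\sum_{j>i/2}|\zeta_j|\le C\pi_i/\pi_T$ for every $i>T$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\eta=1/(1200C_1)$. Let $R\ge\max(16,k_0+2)$ be an integer depending only on $\pi$, to be fixed in Step 4, and put $q_0=\{\eta/(320R^2)\}^2$.

We first treat the extreme sampling ratios. Let $\zeta$ be the coefficient sequence of $\{(1-z)/2\}^D$, and let $T=2D$. Then (b) and (c) hold, and $V(\zeta)\le(q+\gamma^{-1/3}/2)^D$ by \eqref{eq:vis}. If $q\le\gamma^{-1/3}$, take $D=16$. If $q\ge q_0$, take $D=\lceil20\ln\gamma\rceil$. In the latter case $I\ge cqd\ge c\ln\gamma$ by Lemma \ref{lem:reg}(a) and (c), so $T\le CI$.

We may now assume that $\gamma^{-1/3}<q<q_0$. Then $y_1\ge\pi_1\gamma^{2/3}$, so $d\ge1$.

\emph{Step 1: A bump function.}
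Put
\[
U=64R^2(1+I)/\eta,\qquad D=R(d+1),\qquad T=\lceil1200U\rceil .
\]
Define $t_0\le t_1\le\cdots\le t_D$ as follows. The terms $t_0,\ldots,t_R$ equal $U$. They are followed by $R$ copies of $\max(U,\eta s_j)$ for each $j=1,\ldots,d$. By the definition of $I$,
\begin{equation}\label{eq:room}
\sum_{l=0}^Dt_l^{-1/2}\le\frac{R+1}{\sqrt U}+R\sqrt{I/\eta}\le\frac{\sqrt U}4 .
\end{equation}
In particular $lt_l^{-1/2}\le\sqrt{t_l}$, that is, $t_l\ge l$.

Let $h_0$ equal $4/U$ on $[U,3U/2]$ and zero elsewhere, so that $\int h_0=2$ and $\int h_0^2=8/U$. Put $\epsilon_l=\sqrt{U/t_l}\le1$. Obtain $h$ by convolving $h_0$ twice with the uniform density on $[0,\epsilon_l]$, for each $l=0,\ldots,D$. Then $h\ge0$ and $\int h=2$, and by \eqref{eq:room} $h$ is supported on $[U,2U]$.

\emph{Step 2: Its Laguerre coefficients.}
Let $\xi_i=\int h\ell_i$ and $P_k=\prod_{l=1}^k(25t_l)$. We claim that
\begin{equation}\label{eq:ximom}
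\sum_i|\xi_i|\,i^k\le204P_k,\qquad0\le k\le D.
\end{equation}
Applying $\partial+\frac12$ to the uniform density on $[0,\epsilon_l]$ gives a measure of total variation at most $5/(2\epsilon_l)$. Apply one such factor to each of the $2k+2$ densities with $l\le k$. Lemma \ref{lem:lag}(c), with $u\le2U$, then gives
\[
\sum_i\xi_i^2\,(i)_{2k+2}\le\frac8U\prod_{l=0}^k\Big(\frac{25t_l}2\Big)^2 .
\]
Put $x=\max(U,4k+4)$. For $i>x$ we have $(i)_{2k+2}\ge(i/2)^{2k+2}$, and $\sum_{i>x}i^{-2}\le2/U$. By the Cauchy--Schwarz inequality,
\[
\sum_{i>x}|\xi_i|\,i^k\le\frac4U\prod_{l=0}^k(25t_l)=100P_k .
\]
Since $\sum_i\xi_i^2\le8/U$, we have $\sum_{i\le U}|\xi_i|\le4$, and the case $k=0$ gives $\|\xi\|_1\le104$. Finally $x^k\le P_k$, because $t_l\ge\max(U,l)$ and $k!\ge\{(k+1)/e\}^k$. This proves \eqref{eq:ximom}.

By \eqref{eq:gf}, for $-1<z<1$,
\[
\sum_i\xi_iz^i=\frac1{1-z}\int_U^{2U}h(u)\exp\Big\{-\frac{u(1+z)}{2(1-z)}\Big\}du .
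\]
By \eqref{eq:ximom}, the left side is $D$ times continuously differentiable on $[-1,1]$. The right side vanishes faster than every power of $1-z$ as $z\uparrow1$. Hence $\xi$ annihilates all polynomials of degree at most $D$. Letting $z\downarrow-1$ gives $\sum_i(-1)^i\xi_i=1$, and taking $z=0$ gives $\xi_0\ge2e^{-U}$.

\emph{Step 3: Truncation.}
Let $v=\lceil275t_D/D\rceil$ and $A=2vD$, so that $550t_D\le A\le600t_D$. Let $\psi_1,\ldots,\psi_D$ be the Lagrange polynomials of the integer nodes $v(D+l)\le A$, $l=1,\ldots,D$. Obtain $\zeta$ from $\xi$ by deleting all terms with $i>A$ and adding $\sum_{i>A}\xi_i\psi_l(i)$ at the $l$th node. Then $\zeta$ annihilates the polynomials of degree less than $D$, and $\zeta_0=\xi_0$. By Lemma \ref{lem:reg}(a) and (c), $A=O(\gamma^{1/3}\ln\gamma)$, so $\zeta$ is supported on $[0,\gamma/2]$. For $i>A$,
\[
\sum_l|\psi_l(i)|\le\frac{(2i/v)^{D-1}}{(D-1)!}\le\Big(\frac{11i}A\Big)^D .
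\]
By \eqref{eq:ximom}, the deleted terms and the added terms each have $\ell_1$ norm at most $204\prod_{l=1}^D(275t_l/A)$. Every factor in this product is at most $1/2$. Thus $\|\zeta-\xi\|_1\le408\cdot2^{-D}\le1/2$, which proves (b). Since the added terms lie in $[0,A]$, we also have
\begin{equation}\label{eq:zmom}
\sum_i|\zeta_i|\,i^k\le408\prod_{l=1}^k(275t_l),\qquad0\le k\le D.
\end{equation}

\emph{Step 4: Invisibility.}
Combine \eqref{eq:vis} and \eqref{eq:zmom} with $D!\ge(Rd)!\ge(R/e)^{Rd}(d!)^R$. This gives
\begin{equation}\label{eq:V}
V(\zeta)\le408\,\frac{\prod_{l=1}^D(825qt_l)}{D!}\le408\,(825U)^R\Bigg\{\prod_{j=1}^d\frac{825e}{R}\,\frac{q(s_j+U)}{j}\Bigg\}^R .
\end{equation}
Put $u_j=qs_j/j$, so that $q\le u_j\le C$. Since $1+I\le5d$ and $q<q_0$, we have $\sqrt q\,U\le d$. Therefore
\[
\frac{q(s_j+U)}j\le\sqrt{u_j}\Big(\sqrt{u_j}+\frac{\sqrt q\,U}{j}\Big)\le C\sqrt{u_j}\Big(1+\frac dj\Big).
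\]
Now $\prod_{j\le d}(1+d/j)=\binom{2d}d\le4^d$, and $\prod_{j\le d}u_j\le C^d\gamma^{-2/3}$ by Lemma \ref{lem:reg}(c). The product in braces in \eqref{eq:V} is thus at most $(C_2/R)^d\gamma^{-1/3}$, where $C_2$ depends on $\pi$ but not on $R$. Fix $R\ge C_2$. Since $R\ge16$ and $U=O(\ln\gamma)$, we obtain $V(\zeta)\le\gamma^{-5}$ for large $\gamma$. This proves (a).

\emph{Step 5: Domination.}
The sum in (c) vanishes for $i\ge2A$, so suppose that $T<i<2A$. Then $1200U<i<1200t_D$. This forces $t_D=\eta s_d$ and $i<s_d/C_1$. Consequently, the terms with $k\ge d$ in Lemma \ref{lem:reg}(d) vanish at $x=i$. Since $R\ge k_0+2$, $550U\le T$, and $550\eta\le1/C_1$, that lemma gives
\[
Q(i)-Q(T)\le\sum_{l=1}^D\ln_+\frac{i}{550t_l}.
\]
Let $k$ be the number of indices $l\in\{1,\ldots,D\}$ with $550t_l<i$. By \eqref{eq:zmom} and Markov's inequality,
\[
\sum_{j>i/2}|\zeta_j|\le408\prod_{l=1}^k\frac{550t_l}i\le408e^{Q(T)-Q(i)}\le408B^2\frac{\pi_i}{\pi_T}.\qedhere
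\]
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:lower}]
Take $T$ and $\zeta$ from Lemma \ref{lem:bump}, put $\zeta_j=0$ for $j<0$, and let $\kappa\in(0,1)$ be a small constant. For $i\ge0$ define
\[
\Delta_i^{(1)}=\kappa\gamma\sum_{k=1}^T(-1)^k\pi_{T+2k}\,\zeta_{i-k},\qquad
\Delta_i^{(2)}=\kappa\gamma\pi_T\,\zeta_{i-1},\qquad
\Delta_i^{(3)}=\kappa\gamma\pi_T\,\zeta_i .
\]
For large $\gamma$, each of these sequences is supported on $[0,\gamma]$, sums to zero, has $\ell_1$ norm $O(\gamma)$, and has visibility at most $\gamma^{-4}$.

We check that each is bounded in modulus by $C\kappa\gamma\pi_i$ for $i\ge1$. In $\Delta_i^{(1)}$, the terms with $T+2k\ge i$ have $\pi_{T+2k}\le B^2\pi_i$, and $\|\zeta\|_1\le C$. The other terms occur only if $i>T$. They have $i-k>i/2$ and $\pi_{T+2k}\le B^2\pi_T$, so Lemma \ref{lem:bump}(c) bounds their sum. For $\Delta^{(2)}$ and $\Delta^{(3)}$, use $\pi_T\le B^2\pi_i$ when $i\le T$, and Lemma \ref{lem:bump}(c) when $i>T$. Choosing $\kappa$ with $C\kappa\le1/2$, we may apply Lemma \ref{lem:ind} to all three sequences.

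By Lemmas \ref{lem:bump}(b) and \ref{lem:reg}(e),
\[
\sum_{i\ge1}(-1)^i\Delta_i^{(1)}=\kappa\gamma\sum_{k=1}^T\pi_{T+2k}\sum_j(-1)^j\zeta_j\ge c\gamma\bar\pi(T).
\]
Since $Q$ is Lipschitz, we also have
\[
\Delta_1^{(2)}=-\sum_{i\ge1}\Delta_i^{(3)}=\kappa\gamma\pi_T\zeta_0\ge c\gamma e^{-CT}.
\]
Recall that $T\le C(1+I)$. The choices $\phi(\mu)=\sum_i(-1)^i\mu_i$, $\phi(\mu)=\mu_1$, and $\phi(\mu)=\sum_i\mu_i$ in Lemma \ref{lem:ind} now give \eqref{eq:low1}, \eqref{eq:low2}, and \eqref{eq:low3}. If $I$ is bounded along a subsequence, \eqref{eq:low1} shows that $\pi$ is not certifiable. If $I\to\infty$, Theorem \ref{thm:upper} shows that it is.
\end{proof}

\section{Large $\gamma$ asymptotics for the resolution index}\label{app:rates}

For regular $\pi$ we have
\begin{equation}\label{eq:formula}
1+I\asymp1+qd+\Bigg(\sum_{j=1}^d\chi_j^{-1/2}\Bigg)^2 .
\end{equation}
To see this, note that Lemma \ref{lem:reg}(a) and (b) give
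\[
c\big(\sqrt{q/j}+\chi_{2j+k_0}^{-1/2}\big)\le s_j^{-1/2}\le C\big(\sqrt{q/j}+\chi_{j/2}^{-1/2}\big).
\]
Now sum over $j\le d$. Since $\chi_t^{-1/2}$ is nonincreasing and at most one, replacing the index $j$ by $j/2$ or by $2j+k_0$ changes the sum by at most a factor of two and an additive constant.

\begin{proof}[Proof for Theorem \ref{thm:dich}]
By Fubini's theorem,
\[
\sum_{j\ge1}\chi_j^{-1/2}=\frac12\int_1^\infty\frac{\lfloor\sigma(x)\rfloor}{x^{3/2}}dx,\qquad
\int_1^\infty\frac{\sigma(x)}{x^{3/2}}dx=\frac12\int_1^\infty\frac{Q(x)-Q(1)}{x^{3/2}}dx .
\]
Hence $\sum_j\chi_j^{-1/2}$ diverges if and only if $\mathcal K(\pi)=\infty$.

(a) If $\ln(1/q)=o(\ln\gamma)$, then $d\to\infty$ by Lemma \ref{lem:reg}(c). So $I\to\infty$ by \eqref{eq:formula}, and $\pi$ is certifiable. The converse is Theorem \ref{thm:det}(a).

(b) Here \eqref{eq:formula} reads $1+I\asymp1+qd$, and $d\le\ln\gamma$. It remains to show that $d\ge c\ln\gamma$ when $q\ge1/\ln\gamma$ and $\gamma$ is large. As a function of $i$, $q\Bin(j;i,q)$ is the probability that the $(j+1)$th success in Bernoulli trials occurs at trial $i+1$. By Markov's inequality, at least half of this mass lies on $i\le2(j+1)/q$. For $1\le j\le\ln\gamma$ we get
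\[
y_j\ge c\gamma\exp\{-Q(4\ln^2\gamma)\}.
\]
Since $Q$ is monotone, $\mathcal K(\pi)<\infty$ implies $Q(x)=o(\sqrt x)$. Thus $y_j\ge\gamma^{1-o(1)}$ uniformly in these $j$, and $d\ge\frac12\ln\gamma$ for large $\gamma$. The last assertion of Theorem \ref{thm:lower} completes the proof.
\end{proof}

\begin{proof}[Proof for Corollary \ref{cor:gnbp} and Table \ref{tab:rates}]
For the gNBP with $p<1$, condition \eqref{eq:reg} holds with $\sigma(x)=\max\{1+a+x\ln(1/p),0\}$, so that $\chi_j\asymp j$. We treat this as the case $b=1$. For $Q(x)=x^b$ we have $\chi_j\asymp j^{1/b}$. By \eqref{eq:s} and Lemma \ref{lem:reg}(b), $y_{j+1}/y_j\le Cqj^{1/b-1}$. For $j\le\ln\gamma$ this is at most $C\sqrt q$, provided that either $b=1$, or $b\ge1/2$ and $q\le(\ln\gamma)^{-2}$. If $d\ge1$, then $1\le y_d\le\gamma(C\sqrt q)^{d-1}$. This gives $d\le1+Cg$ when $q$ is below a small constant, where $g=\ln\gamma/\ln(1/q)$. For larger $q$ we have $d\le\ln\gamma\le Cg$. With Lemma \ref{lem:reg}(c), we obtain $1+d\asymp1+g$.

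Substituting in \eqref{eq:formula} gives the index in Corollary \ref{cor:gnbp}(a) and in the first three rows of the table. The last three rows, and the gNBP with $p=1$, have $\mathcal K(\pi)<\infty$ and are covered by Theorem \ref{thm:dich}(b). The error bounds follow by evaluating $\bar\pi(cI)$ and $\bar\pi(CI)$ in Theorems \ref{thm:upper} and \ref{thm:lower}. Under the conditions of the table and of Corollary \ref{cor:gnbp}(b), $\bar\pi(CI)=\gamma^{-o(1)}$, so the remainder $\sqrt\gamma\ln\gamma$ is negligible.
\end{proof}

\end{document}
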